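# GAUSSIAN WIDTH AND THE COMPLEXITY OF ABSTRACT CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the number $N$ of min-type minorants that must be requested in order to minimize an abstract convex function on the Euclidean unit ball of $\mathbb{R}^n$ with accuracy $\varepsilon$. The elementary functions are $\gamma-p(U(x-z))$, where $p\ne0$ is a fixed sublinear function on $\mathbb{R}^m$, $m\le n$, and $U$ is a linear contraction. Assume that $p$ is even or that its Gaussian width $w$ is at least its Lipschitz constant, and that $\varepsilon$ is at most a small multiple of $w/\sqrt m$. Then $\log N$ is within absolute constant factors of $n\log(1+w^2/(n\varepsilon^2))$, for deterministic and for randomized methods. The upper estimate needs neither assumption and bounds $N$ independently of $n$. For 1-Lipschitz radiant functions generated by minima of $k$ affine functions, with $2\le k\le n+1$ and $\varepsilon$ below an absolute constant, the same formula holds with $k$ in place of $w^2$.

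**Key words:** *abstract convex function, min-type function, radiant function, oracle complexity, Gaussian width, dual Sudakov inequality*

**Mathematics Subject Classification:** *52A01, 52A23, 90C26, 90C60*

## 1 Introduction

This paper asks how much a representation by min-type functions helps to find a global minimum.

Given a set $\mathcal H$ of elementary functions, a function is called $\mathcal H$-convex if it is the upper envelope of a subset of $\mathcal H$. A function $f$, finite at the origin, is radiant if $f(\lambda x)\le\lambda f(x)$ for $x\in\operatorname{dom}f$ and $\lambda\in[0,1]$. Let $\mathcal H_k$ consist of the min-type functions

$$h(x)=\min_{1\le i\le k}\{\langle a_i,x\rangle-c_i\},\qquad a_i\in\mathbb{R}^n,\ c_i\ge0. \tag{1.1}$$

Rubinov and Shveidel [12] proved that every lower semicontinuous radiant function on $\mathbb{R}^n$ is $\mathcal H_{n+1}$-convex. Envelopes of minima of $n$ affine functions are examined in [6].

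Such representations are the basis of the cutting angle method and related methods of global optimization [2, 10, 11], which request an elementary minorant of $f$ at each trial point. Let $N$ be the number of requests needed to minimize $f$ on the unit ball $B$ with accuracy $\varepsilon$. For convex 1-Lipschitz functions $N=O(\varepsilon^{-2})$ in every dimension [8]. For arbitrary 1-Lipschitz functions a grid gives $N\le(1+2/\varepsilon)^n$. We know of no published two-sided estimate for the min-type classes in between.

We treat minima over arbitrary index sets. Fix a nonzero sublinear function $p$ on $\mathbb{R}^m$, $m\le n$, and take as elementary functions

$$h(x)=\gamma-p(U(x-z)),\qquad \gamma\in\mathbb{R},\ z\in\mathbb{R}^n,\ \|U\|\le1. \tag{1.2}$$

Let $w$ be the Gaussian mean of $\max\{p,0\}$. Our main result (Theorem 5.1) is

$$\log N\asymp n\log\Big(1+\frac{w^2}{n\varepsilon^2}\Big). \tag{1.3}$$

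The upper estimate always holds. The lower estimate holds for $\varepsilon\le c_0w/\sqrt m$, provided that $p$ is even or $w$ is at least the Lipschitz constant of $p$. The same formula gives the number of members of a family of functions (1.2) needed to certify the minimum of its envelope, a quantity that involves no oracle.

We draw two consequences.

- For $p$ defined on Hilbert space, the worst case over all $n$ is classified in Theorem 5.2. It is $O(\varepsilon^{-2})$ if the slopes of $p$ lie on a ray issuing from the origin. Otherwise it is $\exp\Theta(\varepsilon^{-2})$ when $w<\infty$, and it grows faster when $w=\infty$.
- For 1-Lipschitz $\mathcal H_k$-convex functions, $2\le k\le n+1$, and small $\varepsilon$, formula (1.3) holds with $w^2=k$ (Theorem 6.1). Thus in high dimension the exponent is $k/\varepsilon^2$ rather than $n$.

The closest earlier result is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [9]. For a norm $p$ it covers $B$ by $\exp(Cw^2/\varepsilon^2)$ translates of $\{p\le\varepsilon\}$, which corresponds to using one and the same $U$ in (1.2). For fixed $p$ and small $\varepsilon$ that bound is far from sharp. We show that it survives when $U$ depends arbitrarily on $z$, and that it is then attained. The convex case of the statement on certificates is a Helly theorem without dimension, see [1].

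The first part of the paper proves the upper estimate. It combines subgradient steps, Talagrand's majorizing measure theorem [13], and the enumeration of all guesses in a short iteration, a device used for clustering in [3]. The second part proves the lower estimate. It tracks the measure of the set of possible minimizers, as in [4, 8], and averages rotations of a sublinear function, as in [5]. The averaging and a pigeonhole argument make all queries away from the boundary of $B$ useless. We determine $\log N$ only up to constant factors, and we count queries, not arithmetic operations.

Our notation is as follows:

$\|\cdot\|$ is the Euclidean or operator norm, and a contraction is a linear map of norm at most 1;

$B$ is the closed unit ball of the space under consideration;

$g_m$ is a standard Gaussian vector in $\mathbb{R}^m$, and $p_+=\max\{p,0\}$;

$c,C,c_0,c_1,c_2$ are positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$;

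$\Lambda(n,s)=n\log(1+s/n)$. This function increases in $n$ and $s$, tends to $s$ as $n\to\infty$, and satisfies $\Lambda(n,ts)\le t\Lambda(n,s)$ for $t\ge1$.

## 2 Min-type Functions and Their Width

Let $E$ be $\mathbb{R}^m$ or $\ell_2$, and let $p:E\to\mathbb{R}$ be a nonzero continuous sublinear function. Then $p(y)=\max_{a\in A}\langle a,y\rangle$ for a unique closed bounded convex set $A$, the set of slopes of $p$. The Lipschitz constant of $p$ is $R(p)=\sup_{a\in A}\|a\|$.

Denote by $\mathcal H(p)$ the set of functions (1.2), where $U:\mathbb{R}^n\to E$ is a contraction. Each of them is a minimum of affine functions indexed by $A$.

**Definition 2.1** *The width of a bounded set $T\subset\mathbb{R}^n$ is $w(T)=\mathbb{E}\sup_{a\in T\cup\{0\}}\langle a,g_n\rangle$. If $E=\mathbb{R}^m$, the width of $p$ is $w(p)=w(A)=\mathbb{E}\,p_+(g_m)$. If $E=\ell_2$, it is $w(p)=\sup_m w(p|_{\mathbb{R}^m})$.*

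**Lemma 2.1** *Let $h\in\mathcal H(p)$ be given by (1.2) and let $T=U^*A$. Then $w(T)\le w(p)$ and*

$$h(x)\ge h(x')-\sup_{a\in T}\langle a,x-x'\rangle\qquad(x,x'\in\mathbb{R}^n). \tag{2.1}$$

*Proof.* Inequality (2.1) is the subadditivity of $p$. Let $E=\mathbb{R}^m$. The covariance of $Ug_n$ is at most the identity, so $g_m$ is distributed as the sum of $Ug_n$ and an independent centred Gaussian vector. By Jensen's inequality $w(T)=\mathbb{E}\,p_+(Ug_n)\le w(p)$. If $E=\ell_2$, apply this to the first $m$ coordinates of $Ug_n$ and let $m\to\infty$. □

We now make the notion of complexity precise. Call $\hat x\in B$ an $\varepsilon$-solution for $f$ if $f(\hat x)\le\min_Bf+\varepsilon$.

**Definition 2.2** *Let $\mathcal F$ be a class of finite $\mathcal H$-convex functions on $\mathbb{R}^n$. An oracle for $f\in\mathcal F$ answers a query $z\in B$ with the value $f(z)$ and the data of a function $h_z\in\mathcal H$ such that*

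$$h_z\le f,\qquad h_z(z)\ge f(z)-\varepsilon/2. \tag{2.2}$$

*The number $N_{\rm det}$ is the least $N$ for which a deterministic method finds an $\varepsilon$-solution with at most $N$ queries, for every $f\in\mathcal F$ and every oracle. The number $N_{\rm ran}$ is defined in the same way for randomized methods that succeed with probability at least $2/3$.*

Because of the tolerance in (2.2), an oracle always exists. Our lower estimates use only oracles with $h_z(z)=f(z)$.

**Definition 2.3** *The certificate number $K$ of $\mathcal H$ is the least integer with the following property. Every family in $\mathcal H$ with a finite upper envelope $f$ has a subfamily of at most $K$ functions whose maximum is at least $\min_Bf-\varepsilon$ everywhere on $B$.*

Until Section 6 we take $\mathcal H=\mathcal H(p)$, and $\mathcal F$ is the class of all finite $\mathcal H(p)$-convex functions. These functions are Lipschitz with constant $R(p)$.

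## 3 A Branching Subgradient Method

This section contains the upper estimate. We use the majorizing measure theorem in the following form.

**Proposition 3.1** *([13], Theorem 2.4.1) There is an absolute constant $L$ with the following property. Every bounded set $T\subset\mathbb{R}^n$ containing $0$ has successively finer partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$, with $|\mathcal P_j|\le2^{2^j}$, such that*

$$\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal P_j(a)\le L\,w(T)\qquad(a\in T).$$

*Here $\mathcal P_j(a)$ is the cell of $\mathcal P_j$ that contains $a$.*

**Lemma 3.1** *Let $w>0$, $w(T)\le w$ and $\delta=\varepsilon/(2Lw)$. There are sets $D_1,D_2,\dots$ of unit vectors, with $|D_j|\le2^{2^j}$, such that*

$$\sup_{a\in T}\langle a,y\rangle>\varepsilon\ \Longrightarrow\ \langle e,y\rangle>2^{j/2}\delta\ \text{ for some } j\ge1,\ e\in D_j.$$

*Proof.* We may assume that $0\in T$. Choose a point in each cell of each partition, taking $0$ for $\mathcal P_0$. Let $\pi_j(a)$ be the point chosen in $\mathcal P_j(a)$, and put $\Delta_j(a)=\pi_j(a)-\pi_{j-1}(a)$. This vector is determined by $\mathcal P_j(a)$. Let $D_j$ consist of the nonzero vectors $\Delta_j(a)$, normalized.

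We have $a=\sum_{j\ge1}\Delta_j(a)$ and $\|\Delta_j(a)\|\le\operatorname{diam}\mathcal P_{j-1}(a)$. Hence $\langle a,y\rangle>\varepsilon$ implies

$$\sum_{j\ge1}\langle\Delta_j(a),y\rangle>\varepsilon\ge\delta\sum_{j\ge1}2^{j/2}\|\Delta_j(a)\|,$$

and some term on the left exceeds the corresponding term on the right. □

**Theorem 3.1** *Let $w,\varepsilon>0$. Suppose that a query at $z\in B$ reveals a nonempty bounded set $T_z\subset\mathbb{R}^n$ with $w(T_z)\le w$. There is a deterministic method that makes at most*

$$\Big(1+\frac{4L^2w^2}{n\varepsilon^2}\Big)^{4n}$$

*queries, after which every $x\in B$ satisfies*

$$\sup_{a\in T_z}\langle a,x-z\rangle\le\varepsilon \tag{3.1}$$

*for at least one queried point $z$.*

*Proof.* The method grows trees whose nodes are pairs $(z,b)$ with $z\in B$ and $b\ge0$. At such a node it queries $z$ and forms the sets $D_j$ of Lemma 3.1 for $T_z$. It then creates the children

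$$\big(\operatorname{Pr}_B(z+2^{j/2}\delta e),\ b-2^j\big),\qquad j\ge1,\quad 2^j\le b,\quad e\in D_j,$$

where $\operatorname{Pr}_B$ is the metric projection onto $B$.

The tree with root $(z,b)$ has at most $4^b$ nodes. This is clear for $b<2$. For $b\ge2$ it follows by induction, because

$$1+\sum_{j\ge1}2^{2^j}4^{b-2^j}\le4^b\Big(\frac1{16}+\sum_{j\ge1}2^{-2^j}\Big)\le4^b.$$

Let $x\in B$ and $\|x-z\|^2\le b\delta^2$. If (3.1) fails at $z$, then $\langle e,x-z\rangle>2^{j/2}\delta$ for some $j$ and $e\in D_j$. In particular $2^j\le b$. The corresponding child $(z',b-2^j)$ satisfies

$$\|x-z'\|^2\le\|x-z\|^2-2^{1+j/2}\delta\langle e,x-z\rangle+2^j\delta^2\le(b-2^j)\delta^2.$$

The argument can now be repeated at this child. Since the tree is finite, (3.1) holds at one of its nodes.

It remains to choose the roots. Put $t=1/(n\delta^2)=4L^2w^2/(n\varepsilon^2)$. If $t\le1$, take the single root $(0,nt)$. The number of queries is at most $4^{nt}\le(1+t)^{2n}$. If $t>1$, take the roots $(z,n)$, where $z$ runs through a $t^{-1/2}$-net of $B$ with at most $(1+2\sqrt t)^n$ points. The number of queries is at most $(4+8\sqrt t)^n\le(1+t)^{4n}$. □

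**Corollary 3.1** *Let $f$ be continuous on $B$. Suppose that a query at $z$ reveals $f(z)$ and a set $T_z$ such that $w(T_z)\le w$ and*

$$f(x)\ge f(z)-\frac\varepsilon2-\sup_{a\in T_z}\langle a,x-z\rangle\qquad(x\in B). \tag{3.2}$$

*Then an $\varepsilon$-solution can be found with at most $\exp\big(C\Lambda(n,w^2/\varepsilon^2)\big)$ queries.*

*Proof.* Run the method with $\varepsilon/2$ in place of $\varepsilon$ and return the best queried point. Apply (3.1) and (3.2) to a minimizer $x$. □

**Example 3.1** Let $f(x)=\max_j\sum_i\varphi_{ij}(\langle a_{ij},x\rangle)$, where the index sets are finite, the functions $\varphi_{ij}$ are 1-Lipschitz, and $\sum_i\|a_{ij}\|\le1$ for each $j$. If $j$ is active at $z$, then

$$f(x)\ge f(z)-\sum_i|\langle a_{ij},x-z\rangle|.$$

Thus (3.2) holds with $w=1$, and $\exp(C/\varepsilon^2)$ queries suffice, whatever the dimension and the numbers of terms.

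## 4 Covers by Sets of Small Measure

A query at $z$ excludes a set of the form $\{x:p(U(x-z))\le\varepsilon\}$ from the search. In this section we construct a measure for which all the sets actually excluded are small.

**Definition 4.1** *We say that $p$ has an $(\varepsilon,\nu)$-cover in $\mathbb{R}^n$ if there are a probability measure $\mu$ on $B$ and contractions $U_z:\mathbb{R}^n\to E$, $z\in B$, such that*

$$\mu\{x:\ p(U_z(x-z))\le\varepsilon\}\le1/\nu\qquad(z\in B).$$

Two simple properties will be used.

1) A cover in $\mathbb{R}^d$ gives a cover in $\mathbb{R}^n$ for $n\ge d$. Keep $\mu$ and use the maps $U_{\Pi z}\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbb{R}^d$.

2) If $V$ is a contraction, a cover for $p_+\circ V$ gives a cover for $p$.

**Proposition 4.1** *If $p$ has a $(2\varepsilon,\nu)$-cover in $\mathbb{R}^n$, then $K\ge\nu$ and $N_{\rm ran}\ge\frac23\nu-1$.*

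*Proof.* Choose a finite $\varepsilon/R(p)$-net $z_1,\dots,z_J$ in $B$. Put

$$h_j(x)=-p(U_{z_j}(x-z_j)),\qquad F=\max_jh_j,\qquad C_j=\{x\in B:h_j(x)\ge-2\varepsilon\}.$$

Then $F\ge-\varepsilon$ on $B$ and $\mu(C_j)\le1/\nu$. If the maximum of a subfamily is at least $\min_BF-\varepsilon$ on $B$, its sets $C_j$ cover $B$. Hence $K\ge\nu$.

For $\theta\in B$ let

$$f_\theta=\max\{h_j:\ \theta\notin C_j\}, \tag{4.1}$$

with $f_\theta=F$ if there is no such $j$. Except in that case, $f_\theta(\theta)<-2\varepsilon$. The oracle for each of these finite maxima returns its active member of least index.

Let $j(z)$ be the index returned for $F$ at $z$, and suppose that $\theta\notin C_{j(z)}$. Then the oracles for $F$ and $f_\theta$ give the same answer at $z$. Moreover $f_\theta(z)=F(z)\ge-\varepsilon$, so $z$ is not an $\varepsilon$-solution for $f_\theta$.

Take a method with at most $N$ queries, fix its random choices and run it on $F$. Let $Z$ consist of its queries and its output. If $\theta\notin\bigcup_{z\in Z}C_{j(z)}$, the run on $f_\theta$ is identical and fails. So the method succeeds on a set of $\theta$ of measure at most $(N+1)/\nu$. Averaging over the random choices gives $2/3\le(N+1)/\nu$. □

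We give two constructions. In both, $\mu$ is carried by the unit sphere. A query away from the sphere excludes no mass, and a query near the sphere excludes at most a small cap. The first construction uses only slabs.

**Lemma 4.1** *There is an absolute constant $\lambda_0>1$ with the following property. Let $\min\{p(v_0),p(-v_0)\}\ge r$ for some unit vector $v_0$, and let $\lambda=r/(\varepsilon\sqrt d)\ge\lambda_0$. Then $p$ has an $(\varepsilon,\lambda^{d/30})$-cover in $\mathbb{R}^d$.*

*Proof.* For a unit vector $v\in\mathbb{R}^d$ the contraction $Uy=\langle v,y\rangle v_0$ satisfies $p(Uy)\ge r|\langle v,y\rangle|$. It is therefore enough to find, for each $z\in B$, a slab

$$\{x:\ |\langle v,x-z\rangle|\le1/(\lambda\sqrt d)\} \tag{4.2}$$

of measure at most $\lambda^{-d/30}$. In the exceptional case $d=1$ take the uniform measure on $[-1,1]$.

Let $d\ge2$, $b=\lfloor d/2\rfloor$, $\rho=b^{-1/2}$ and $s=\lfloor\lambda^{1/4}\rfloor$. Consider the vertices of a regular $s$-gon inscribed in the circle of radius $\rho$ about the origin. Let $S\subset\mathbb{R}^{2b}$ be the product of $b$ copies of this set, and let $\mu$ be uniform on $S$. Write the projection of $z$ onto $\mathbb{R}^{2b}$ as $z'=(z^1,\dots,z^b)$, where $z^i\in\mathbb{R}^2$.

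(i) Suppose that $\|z^i\|\le(1-s^{-2})\rho$ for some $i$. At most $s$ lines join $z^i$ to the vertices, so some line through $z^i$ makes an angle of at least $\pi/(2s)$ with all of them. The distance from each vertex to this line is at least

$$s^{-2}\rho\sin\frac{\pi}{2s}\ge\rho s^{-3}>\frac1{\lambda\sqrt d}.$$

If $v$ is the normal to this line in the $i$-th plane, the slab (4.2) misses $S$.

(ii) Otherwise $\|z'\|>1-s^{-2}$. Take $v=z'/\|z'\|$. A point $x\in S$ in the slab satisfies $\langle v,x\rangle\ge1-2s^{-2}$, that is, $\|x-v\|\le2/s$. So two such points are at distance at most $4/s$.

Suppose that their $i$-th components differ by $j_i$ steps along the polygon, $|j_i|\le s/2$. These components are at distance at least $4\rho|j_i|/s$, whence $\sum_ij_i^2\le b$. The number of such integer vectors is at most $e^b\big(\sum_{j\in\mathbb{Z}}e^{-j^2}\big)^b\le5^b$. Since $b\ge d/3$, the slab has measure at most $(5/s)^b\le\lambda^{-d/30}$ if $\lambda_0$ is large enough. □

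The second construction applies when the width is much larger than the Lipschitz constant.

**Lemma 4.2** *There is an absolute constant $\tau_0>1$ with the following property. Let $p\ge0$ be sublinear on $\mathbb{R}^d$, with width $w$ and Lipschitz constant $R$, and let*

$$\tau_0\le\tau\le\min\Big\{\frac{w}{\varepsilon\sqrt d},\ \frac{w^2}{R^2}\Big\}.$$

*Then $p$ has an $(\varepsilon,\tau^{d/32})$-cover in $\mathbb{R}^d$.*

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere. Put

$$\ell=\int p\,d\sigma,\qquad \kappa=\frac{w^2}{R^2},\qquad \eta=\tau^{-1/4},\qquad M=\Big\lceil\frac{200d}{\kappa\eta^3}\Big\rceil.$$

Since $w=\ell\,\mathbb{E}\|g_d\|$, we have $\tau\varepsilon\le w/\sqrt d\le\ell\le R$ and $\tau\le\kappa\le d$. For large $\tau_0$ it follows that $d\ge4$ and $M\le201\eta d\le d/8$.

1) *Averaging.* We find orthogonal maps $V_1,\dots,V_M$ such that

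$$q(y):=\frac1M\sum_{j=1}^Mp(V_jy)\le(1+\eta)\ell\|y\|\qquad(y\in\mathbb{R}^d). \tag{4.3}$$

This step follows [5]. Concentration on the sphere ([7], Section 2.3) gives

$$\int e^{t(p-\ell)}\,d\sigma\le\exp\frac{t^2R^2}{2(d-2)}\qquad(t\ge0).$$

Choose the $V_j$ independently and uniformly. For a fixed unit vector $y$, the probability that $q(y)>(1+\eta/2)\ell$ is at most

$$\exp\Big(-\frac{M(d-2)\eta^2\ell^2}{8R^2}\Big)\le\exp\Big(-\frac{M\eta^2\kappa}{16}\Big)\le e^{-12d/\eta}.$$

The sphere has an $\eta/4$-net with at most $(1+8/\eta)^d\le e^{8d/\eta}$ points. So for some choice of the $V_j$ we have $q\le(1+\eta/2)\ell$ on the net. By sublinearity, the maximum $Q$ of $q$ on the sphere satisfies $Q\le(1+\eta/2)\ell+\eta Q/4$. This gives (4.3).

2) *The measure.* The function $(1+\eta)\ell-q$ is nonnegative on the sphere and has mean $\eta\ell$. By Markov's inequality the set $S_0=\{x:\|x\|=1,\ q(x)\ge(1-\eta)\ell\}$ has $\sigma(S_0)\ge1/2$.

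For $x\in S_0$ put $t_j(x)=\lfloor p(V_jx)/(\eta\ell)\rfloor$. These are nonnegative integers with sum at most $2M/\eta$. Hence the vector $(t_1(x),\dots,t_M(x))$ takes at most

$$\binom{\lfloor2M/\eta\rfloor+M}{M}\le(9/\eta)^M$$

values. It therefore has a constant value $(t_1,\dots,t_M)$ on a Borel set $S\subset S_0$ with $\sigma(S)\ge\frac12(\eta/9)^M$. Let $\mu$ be the normalized restriction of $\sigma$ to $S$. We have

$$p(V_jx)\ge\eta\ell t_j\quad(x\in S),\qquad \frac1M\sum_j\eta\ell t_j\ge(1-2\eta)\ell. \tag{4.4}$$

3) *Points away from the sphere.* Let $\|z\|\le1-4\eta$. Then $q(z)\le(1-3\eta)\ell$ by (4.3). In view of (4.4), there is an index $j$ with $\eta\ell t_j-p(V_jz)\ge\eta\ell$. For every $x\in S$,

$$p(V_j(x-z))\ge p(V_jx)-p(V_jz)\ge\eta\ell>\varepsilon.$$

So with $U_z=V_j$ the excluded set has measure zero.

4) *Points near the sphere.* Let $\|z\|>1-4\eta$ and $v=z/\|z\|$. Choose a unit vector $u$ with $p(u)=R$ and put $U_zy=-\langle v,y\rangle u$. If $p(U_z(x-z))\le\varepsilon$, then

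$$\langle v,x\rangle\ge\|z\|-\varepsilon/R\ge1-5\eta.$$

The cap defined by this inequality lies in a ball of radius $\sqrt{10\eta}$. By monotonicity of the surface area of convex bodies, its $\sigma$-measure is at most $(10\eta)^{(d-1)/2}\le(10\eta)^{d/3}$. For large $\tau_0$ its $\mu$-measure is therefore at most

$$2(9/\eta)^{d/8}(10\eta)^{d/3}\le(6\eta^{5/24})^d\le\eta^{d/8}=\tau^{-d/32}.\qquad\square$$

**Theorem 4.1** *Let $p$ be a nonzero sublinear function on $\mathbb{R}^m$ that is even or satisfies $w(p)\ge R(p)$. Put $w=w(p)$. If $n\ge m$ and $0<\varepsilon\le c_1w/\sqrt m$, then $p$ has an $(\varepsilon,\nu)$-cover in $\mathbb{R}^n$ with $\log\nu\ge c_2\Lambda(n,w^2/\varepsilon^2)$.*

*Proof.* Write $R=R(p)$. We first find an orthogonal projection $P$ and a unit vector $v_0$ such that the width $\tilde w$ and the Lipschitz constant $\tilde R$ of $\tilde p=p_+\circ P$ satisfy

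$$\tilde w\ge w/5,\qquad \min\{p(v_0),p(-v_0)\}\ge\tilde R/\sqrt5. \tag{4.5}$$

If $p$ is even, take $P=I$ and let $v_0$ maximize $p$ on the sphere.

Otherwise let $Ru$ be a slope of $p$ with $\|u\|=1$, and let $P$ project onto $u^\perp$. Since $p_+(y)\le\tilde p(y)+R|\langle u,y\rangle|$, we get $\tilde w\ge w-R\sqrt{2/\pi}\ge w/5$. In particular $\tilde R>0$. Choose $a\in A$ with $Pa=\tilde Re$, $\|e\|=1$, and put $v=e-\frac{\tilde R}{2R}u$. Then

$$p(v)\ge\langle a,v\rangle\ge\tilde R/2,\qquad p(-v)\ge\langle Ru,-v\rangle=\tilde R/2,\qquad\|v\|\le\sqrt5/2.$$

So (4.5) holds with $v_0=v/\|v\|$.

Let $\tau_1=\max\{25,\tau_0,\lambda_0^4\}$ and $c_1=1/(5\tau_1)$. Put

$$d=\min\Big\{n,\ \Big\lfloor\frac{\tilde w^2}{\tau_1^2\varepsilon^2}\Big\rfloor\Big\},\qquad \tau=\frac{\tilde w}{\varepsilon\sqrt d}.$$

Then $m\le d\le n$ and $\tau\ge\tau_1$.

If $\tau\le\tilde w^2/\tilde R^2$, regard $\tilde p$ as a function of the first $m$ coordinates of $\mathbb{R}^d$ and apply Lemma 4.2. If $\tau>\tilde w^2/\tilde R^2$, apply Lemma 4.1 to $p$ with

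$$\lambda=\frac{\tilde R}{\varepsilon\sqrt{5d}}>\sqrt{\tau/5}\ge\tau^{1/4}\ge\lambda_0.$$

In both cases $p$ has an $(\varepsilon,\tau^{d/120})$-cover in $\mathbb{R}^d$, and hence in $\mathbb{R}^n$.

If $d=n$, then $\Lambda(n,w^2/\varepsilon^2)\le n\log(1+25\tau^2)\le4d\log\tau$. If $d<n$, then $\Lambda(n,w^2/\varepsilon^2)\le w^2/\varepsilon^2\le50\tau_1^2d$. Either inequality gives the required bound. □

## 5 Complexity of Abstract Convex Minimization

We now combine the two estimates.

**Theorem 5.1** *Let $p$ be a nonzero sublinear function on $\mathbb{R}^m$ and let $w=w(p)$. Consider the class of finite $\mathcal H(p)$-convex functions on $\mathbb{R}^n$.*

1) *For all $n$ and $\varepsilon>0$ the numbers $N_{\rm det}$, $N_{\rm ran}$ and $K$ are at most $\exp\big(C\Lambda(n,w^2/\varepsilon^2)\big)$.*

2) *If $p$ is even or $w\ge R(p)$, and if $n\ge m$ and $0<\varepsilon\le c_0w/\sqrt m$, then*

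$$\log N_{\rm det}\asymp\log N_{\rm ran}\asymp\log K\asymp n\log\Big(1+\frac{w^2}{n\varepsilon^2}\Big).$$

*Proof.* 1) By Lemma 2.1 and (2.2), each answer of an oracle yields a set $T_z$ that satisfies (3.2). Corollary 3.1 bounds $N_{\rm det}$, and $N_{\rm ran}\le N_{\rm det}$.

To bound $K$, choose each $h_z$ in (2.2) from the given family, and run the method of Theorem 3.1 with $\varepsilon/2$. By (2.1), for each $x\in B$ there is a queried point $z$ with

$$h_z(x)\ge h_z(z)-\varepsilon/2\ge\min_Bf-\varepsilon.$$

2) Let $c_0\le c_1/2$. Theorem 4.1 gives a $(2\varepsilon,\nu)$-cover with $\log\nu\ge\frac{c_2}4\Lambda(n,w^2/\varepsilon^2)$. Since $\Lambda(n,w^2/\varepsilon^2)\ge m\log(1+c_0^{-2})$, we can choose $c_0$ so small that $\nu\ge9$. Proposition 4.1 then gives $K\ge\nu$ and $N_{\rm ran}\ge\frac23\nu-1\ge\sqrt\nu$. □

**Remark 5.1** Neither the condition on $p$ nor the condition on $\varepsilon$ can simply be omitted from part 2). The function $p(y)=\max\{y,0\}$ on $\mathbb{R}$ has polynomial complexity, as the proof of Theorem 5.2 shows. For the Euclidean norm on $\mathbb{R}^n$ and $\varepsilon=1$, the origin is always an $\varepsilon$-solution.

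For the worst case over all dimensions we can dispense with any condition on $p$.

**Theorem 5.2** *Let $p$ be a nonzero continuous sublinear function on $\ell_2$ with set of slopes $A$. Let $N_\infty(\varepsilon)$ denote either $\sup_nN_{\rm det}$ or $\sup_nN_{\rm ran}$.*

1) *If $A$ lies on a ray issuing from the origin, then $N_\infty(\varepsilon)\le1+4R(p)^2/\varepsilon^2$.*

2) *If $A$ lies on no such ray and $w(p)<\infty$, then*

$$0<\liminf_{\varepsilon\to0}\varepsilon^2\log N_\infty(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^2\log N_\infty(\varepsilon)\le Cw(p)^2.$$

3) *If $w(p)=\infty$, then $\varepsilon^2\log N_\infty(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* 1) Let $A\subset\{tu:0\le t\le R(p)\}$ with $\|u\|=1$, and put $\delta=\varepsilon/(2R(p))$. Start at the origin. Let $U$ be the contraction in the answer at the current point $z$. If $U^*u=0$, then $z$ is an $\varepsilon$-solution by (2.1) and (2.2). Otherwise put $e=U^*u/\|U^*u\|$ and move to $\operatorname{Pr}_B(z+\delta e)$.

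If $z$ is not an $\varepsilon$-solution and $x$ is a minimizer, then $p(U(x-z))>\varepsilon/2$, so $\langle e,x-z\rangle>\delta$. The step therefore reduces $\|x-z\|^2$ by more than $\delta^2$. This can happen at most $\delta^{-2}$ times in succession from the start.

2) The proof of Theorem 5.1, part 1), applies to $E=\ell_2$ and gives the upper estimate. For the lower estimate, choose nonzero $a,a'\in A$ that are not positive multiples of each other. For $v=a/\|a\|-a'/\|a'\|$ we have $p(v)>0$ and $p(-v)>0$. Let $r$ be the smaller of the two numbers $p(\pm v/\|v\|)$. Apply Lemma 4.1 with accuracy $2\varepsilon$ and $d=\lfloor r^2/(2\lambda_0\varepsilon)^2\rfloor$, and then Proposition 4.1.

3) Let $p_m=p|_{\mathbb{R}^m}$. Then $\mathcal H(p_m)\subset\mathcal H(p)$ and $R(p_m)\le R(p)$. Whenever $w(p_m)\ge R(p)$, Theorem 5.1 with $n\to\infty$ gives

$$\liminf_{\varepsilon\to0}\varepsilon^2\log N_\infty(\varepsilon)\ge c\,w(p_m)^2.$$

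The numbers $w(p_m)$ are unbounded. □

**Example 5.1** Let $p(y)=\|Qy\|$, where $Q\ne0$ is a bounded operator on $\ell_2$. The width of $p$ is comparable with the Hilbert–Schmidt norm of $Q$. Hence $\log N_\infty(\varepsilon)=O(\varepsilon^{-2})$ if and only if $Q$ is a Hilbert–Schmidt operator.

## 6 Radiant Functions

We return to the functions (1.1). Let $\mathcal H_k^1$ consist of the members of $\mathcal H_k$ with $\|a_i\|\le1$ for all $i$. Every $\mathcal H_k$-convex function is radiant. In the other direction we use the following result.

**Proposition 6.1** *([12], Theorem 4.1) Every lower semicontinuous radiant function on $\mathbb{R}^m$ is $\mathcal H_{m+1}$-convex.*

**Theorem 6.1** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, where $N$ is either $N_{\rm det}$ or $N_{\rm ran}$.*

1) *Let $2\le k\le n+1$. For the class of 1-Lipschitz $\mathcal H_k$-convex functions on $\mathbb{R}^n$,*

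$$\log N\asymp n\log\Big(1+\frac{k}{n\varepsilon^2}\Big).$$

2) *Let $2\le k\le2^n$. For the class of $\mathcal H_k^1$-convex functions on $\mathbb{R}^n$,*

$$\log N\asymp n\log\Big(1+\frac{\log k}{n\varepsilon^2}\Big).$$

*Proof.* *Upper estimates.* Let the answer $h_z$ have slopes $a_1,\dots,a_k$.

In case 1) let $P$ project onto their span. For any $x$, the point $x'=x+P(z-x)$ satisfies $h_z(x')=h_z(z)$. Since $f$ is 1-Lipschitz,

$$f(x)\ge f(x')-\|P(x-z)\|\ge f(z)-\frac\varepsilon2-\|P(x-z)\|.$$

This is (3.2) with $T_z$ the unit ball of the span, whose width is at most $\sqrt k$.

In case 2), (3.2) holds with $T_z=\{-a_1,\dots,-a_k\}$, whose width is at most $\sqrt{2\log(k+1)}$. In both cases apply Corollary 3.1.

*Lower estimate in case 1).* Let $m=k-1$ and let $p$ be the Euclidean norm on $\mathbb{R}^m$. Then $w(p)\ge\sqrt{2m/\pi}$, so Theorem 5.1 applies for small $\varepsilon_0$. Its lower estimate was obtained from the functions $F$ and $f_\theta$ of Proposition 4.1. These are finite maxima of functions

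$$h_j(x)=-\|U_j(x-z_j)\|,\qquad z_j\in B,\ \|U_j\|\le1,$$

and so they are 1-Lipschitz.

For $\|y_0\|\le1$, the function $y\mapsto-\|y-y_0\|-k$ on $\mathbb{R}^m$ is a minimum of affine functions that are nonpositive at the origin. It is therefore radiant, and by Proposition 6.1 it is $\mathcal H_k$-convex. Composing with $U_j$, we see that $h_j-k$ is $\mathcal H_k$-convex on $\mathbb{R}^n$. Hence so are $F-k$ and all the $f_\theta-k$.

Let $b_1,\dots,b_k$ be the vertices of a regular simplex circumscribed about the unit ball of $\mathbb{R}^m$, so that $\|b_i\|=m$. Where the earlier oracle returned $h_j$ at $z$, we now return

$$\tilde h(x)=h_j(z)-k+\min_i\langle b_i,U_j(x-z)\rangle.$$

We have

$$\tilde h(x)\le h_j(z)-k-\|U_j(x-z)\|\le h_j(x)-k,$$

with equality at $x=z$. Each affine piece of $\tilde h$ is at most $m-k<0$ at the origin, so $\tilde h\in\mathcal H_k$. The new answer depends only on $z$ and $j$. Thus the argument of Proposition 4.1 applies unchanged and gives the lower estimate.

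*Lower estimate in case 2).* If $k<10$, put $m=1$ and $D=\{-1,1\}$. Otherwise let $m$ be the largest integer with $2\cdot5^m\le k$. Take a $1/2$-net of the unit sphere of $\mathbb{R}^m$ with at most $5^m$ points, and let $D$ be the union of this net and its negative. In both cases $|D|\le k$ and $c\log k\le m\le n$.

The function $p(y)=\max_{b\in D}\langle b,y\rangle$ is even and is at least $\|y\|/2$. Hence $w(p)\ge c\sqrt m$, and Theorem 5.1 applies for small $\varepsilon_0$. For this $p$, the functions $h_j$ of Proposition 4.1 satisfy $h_j-1\in\mathcal H_k^1$. So the functions $F-1$ and $f_\theta-1$ and their oracles are admissible, and they give the lower estimate. □

**Corollary 6.1** *Fix $\varepsilon\le\varepsilon_0$, and let $k$ depend on $n$ within the ranges of Theorem 6.1. In case 1), $N$ is bounded by a polynomial in $n$ if and only if $k=O(\log n)$. In case 2), this happens if and only if $k$ is bounded by a polynomial in $n$.*

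Indeed, for fixed $\varepsilon$ the right-hand sides in Theorem 6.1 are of order $k$ and $\log k$, respectively.

**Remark 6.1** By Proposition 6.1, case 1) with $k=n+1$ comprises all 1-Lipschitz radiant functions, and it gives $\log N\asymp n\log(1/\varepsilon)$. So in the worst case the general min-type representation improves on a grid by at most a constant factor in the exponent. For fixed $\varepsilon$, the exponential dependence on $n$ disappears exactly when $k=o(n)$.
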